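# How many passes does upgrading a min–max spanning tree need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sepasian and Monabbati upgrade a min–max spanning tree under a budget by a binary search, each step of which is one scan of the edge list. We determine how far the number of scans can be reduced by any randomized algorithm with limited memory. Consider graphs with $n$ vertices and at most $m$ edges, where $m\ge 2^{p+2}n$. Under sum-type Hamming or linear costs, $p$ passes require $\Omega(n(m/n)^{1/p}/p^4)$ bits of memory, even when all numbers have $O(p\log n)$ bits. For Hamming costs we give a $p$-pass algorithm that matches this bound up to polylogarithmic factors. For both cost functions, with $n\operatorname{polylog}n$ memory and $O(\log^2n)$-bit numbers, $\Theta(\log n/\log\log n)$ passes are necessary and sufficient. For general non-decreasing costs, the number of passes must also grow with the number of intersection points of the cost functions.

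*Keywords:* Upgrading problems; Min–max spanning tree; Graph streams; Lower bounds

## 1. Introduction

In a network upgrading problem, a budget is spent on reducing weights before an optimal subnetwork is chosen. Here the subnetwork is a min–max spanning tree (MMST), that is, a spanning tree whose heaviest edge is as light as possible. Without upgrading, such a tree can be found in linear time [2].

Write $n=|V|$ and $m=|E|$; the two letters are interchanged in [1]. Sepasian and Monabbati [1] solve the upgrading problem in $O(m\log m\log n)$ time under sum-type Hamming costs and in $O(m^2)$ time under linear costs. For non-decreasing costs with $s$ intersection points, they compute $O(\log m+\log s)$ minimum spanning trees one after another. The Hamming case is closely related to the constrained bottleneck spanning tree problem [3,4], and the general case to bottleneck capacity expansion [5]. For linear costs, parametric search [6,7] avoids listing the intersection points, but it still computes a logarithmic sequence of trees.

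We ask whether this sequence can be avoided. A minimum spanning tree can be computed in one pass over the edges while storing $O(n)$ of them [8]. We therefore count passes, limit the memory, and place no other restriction on the algorithm. Our bounds are unconditional. They concern passes and memory, not running time with random access to the input.

* For $m\ge2^{p+2}n$, every $p$-pass algorithm needs $\Omega(n(m/n)^{1/p}/p^4)$ bits on inputs with $O(p\log n)$-bit numbers. This holds for linear costs (Theorem 3) and for Hamming costs (Theorem 4).
* For Hamming costs, $p$ passes and $O(n(m/n)^{1/p}\log n)$ words suffice (Theorem 5). On dense graphs, the memory required for $1,2,3,\dots$ passes is thus $n^2,n^{3/2},n^{4/3},\dots$, up to polylogarithmic factors.
* For general costs, suppose that $s\ge n^5$, $\log s=n^{o(1)}$, words have $O(\log^2s)$ bits, and the subroutines assumed in [1] are available. With $n\operatorname{polylog}s$ memory, the optimal number of passes is $\Theta(\log s/\log\log s)$ (Corollary 1).

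In these settings, near-linear memory allows the searches of [1] to be shortened by a doubly logarithmic factor and by no more.

We know of no earlier multi-pass bound for this problem. Trade-offs are known for selection and low-dimensional optimization [9–11]. On $m$ items those bounds are at most about $m^{1/p}$, which for $p\ge2$ does not exceed the size of one tree. Bounds of the form $n^{1+\Omega(1/p)}/p^{O(1)}$ are known for reachability and matching [12]. Minimum spanning trees need $\Omega(\log n/\log\log n)$ passes with near-linear memory when the stream contains deletions [13]. Our streams contain none.

Our lower bounds use a version of the hidden pointer chasing problem of Assadi, Chen and Khanna [14], whose multilayer form is studied in [15]. Those papers have four players and equally many pointers and positions. The exact exponent requires unequal numbers and one layer per pass, so we prove the version we need. The proof uses the information argument of Bar-Yossef et al. [16]. Presenting the layers in reverse order, and reading pointers as digits of the answer, are ideas from lower bounds for selection and related problems [10,17]. Our main construction makes groups of $\Theta(n/p)$ edges replace one another on the same vertices, so that each digit is hidden in the cost of a whole group.

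Section 2 treats the pointer problem. Section 3 deals with non-decreasing and linear costs, and Section 4 with Hamming costs.

We now fix the notation. The graph $G=(V,E)$ is simple and connected. The weight $w_e$ of an edge may be reduced to any $\tilde w_e\in[\underline w_e,w_e]$, where $\underline w_e\ge0$, at cost $f_e(w_e-\tilde w_e)$. Each $f_e$ is non-decreasing and left-continuous, with $f_e(0)=0$. Linear costs are $f_e(x)=c_ex$, and Hamming costs are $f_e(x)=c_e$ for $x>0$. Following [1], but with $\infty$ in place of $B+1$, put

$$
\lambda_e(\nu)=\begin{cases}0&\nu\ge w_e,\\ f_e(w_e-\nu)&\underline w_e\le\nu<w_e,\\ \infty&\nu<\underline w_e,\end{cases}
\qquad D(\nu)=\min_T\sum_{e\in T}\lambda_e(\nu),
$$

where $T$ ranges over the spanning trees. The function $D$ is non-increasing and right-continuous. The least MMST weight attainable with budget $B$ is

$$\nu^*=\min\{\nu: D(\nu)\le B\}.$$

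A *$p$-pass algorithm* knows $n$, $B$ and an upper bound $m\le\binom n2$ on the number of edges. It reads the edge records $p$ times in the same adversarial order and then outputs $\nu^*$ with probability at least $2/3$. Lower bounds count bits of memory, with computation and random bits free. Upper bounds count words, where a word holds one edge record. We write $[k]=\{0,\dots,k-1\}$ and $x^+=\max(x,0)$.

## 2. An auxiliary pointer problem

Let $\|P-Q\|$ denote total variation distance. For distributions on a finite set and numbers $R_i\ge0$,

$$
\|P-Q\|=\mathbb E_P\,(1-Q/P)^+,\qquad \Big(1-\prod_iR_i\Big)^+\le\sum_i(1-R_i)^+. \tag{1}
$$

The inequality follows by induction after replacing each $R_i$ by $\min(R_i,1)$.

Let $x,y$ be binary vectors with $N$ positions. Under the distribution $\mu$, the pairs $(x_z,y_z)$ are independent and equal $(0,0),(1,0),(0,1)$ with probabilities $\frac12,\frac14,\frac14$. The distribution $\mu^z$ is obtained from $\mu$ by setting $(x_z,y_z)=(1,1)$.

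Suppose that Alice holds $x$, Bob holds $y$, and a third party holds nothing. They write messages of fixed lengths on a blackboard in a fixed order. Alice and Bob are deterministic. Each message of the third party is drawn from a distribution determined by the earlier messages. Let $P$ and $P^z$ be the laws of the transcript $\Pi$ under $\mu$ and $\mu^z$. The next lemma is a form of the argument in [16].

**Lemma 1.** *If Alice and Bob write $C$ bits in total, then $\frac1N\sum_z\|P-P^z\|\le4\sqrt{C/N}$.*

**Proof.** Generate $\mu$ by giving each position $z$ a uniformly random owner $O_z\in\{\text{Alice},\text{Bob}\}$. The owner's bit is uniform and the other bit is zero. Given $O$, the positions are independent. In the chain rule for mutual information, the third party's messages contribute nothing. Hence

$$\sum_zI(x_z,y_z;\Pi\mid O)\le I(x,y;\Pi\mid O)\le C. \tag{2}$$

Fix $z$ and the owners $o$ of all other positions. Let $P_{\alpha\beta}$ be the law of $\Pi$ when $(x_z,y_z)=(\alpha,\beta)$ and the other positions are drawn given $o$. Put $\delta_1=\|P_{00}-P_{10}\|$ and $\delta_2=\|P_{00}-P_{01}\|$.

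The probability of a transcript is a function of $x$ times a function of $y$. Given $o$, the other bits of Alice and Bob are independent. Therefore $P_{00}P_{11}=P_{10}P_{01}$ pointwise, and (1) gives $\|P_{00}-P_{11}\|\le\delta_1+\delta_2$. Given $o$, the laws of $\Pi$ under $\mu$ and $\mu^z$ are $\frac12P_{00}+\frac14P_{10}+\frac14P_{01}$ and $P_{11}$. Their distance is at most $\frac54(\delta_1+\delta_2)$.

By Pinsker's inequality,

$$I_{z,o}:=I(x_z,y_z;\Pi\mid O_z,o)\ge\frac{\delta_1^2+\delta_2^2}4\ge\frac{(\delta_1+\delta_2)^2}8.$$

The distance is thus at most $4\sqrt{I_{z,o}}$. Average over $o$ and $z$, and use (2) and the concavity of the square root. $\square$

Let $k\ge2$ be even, let $r$ be a positive multiple of $k$, and write $\bar b=b\bmod k$. Choose $b_0,\dots,b_p$ independently and uniformly from $[r]$, and define the *digits* $d_{i+1}=\bar b_i$. For $1\le i\le p$, independently draw $(x_i,y_i)$ from $\mu^{z_i}$ on the position set $[k]\times[r]$, where $z_i=(d_i,b_i)$. Since $z_i$ is the only position at which both vectors equal 1,

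$$\sum_{b\in[r]}\bar b\,\min\{x_i(d_i,b),\,y_i(d_i,b)\}=d_{i+1}. \tag{3}$$

Pair $i$ consists of two players, who hold $x_i$ and $y_i$ respectively. One more player, the starter, holds $d_1$. There are $p$ rounds. In each round, pairs $p,p-1,\dots,1$ speak in this order, followed by the starter, and every player writes $S$ bits. Finally a referee, who sees the blackboard and $d_1,\dots,d_p$, guesses whether $d_{p+1}<k/2$.

**Lemma 2.** *If the referee is right with probability at least $2/3$, then $S\ge kr/(1152p^3)$.*

**Proof.** By fixing the random bits we may assume that the protocol is deterministic. Fix $\mathbf b=(b_0,\dots,b_p)$, and let $Q_{\mathbf b}$ be the law of the transcript. For a partial transcript $\pi$, let $q_i(\pi)$ and $q_i^*(\pi)$ be the probabilities, under $\mu$ and $\mu^{z_i}$, that $(x_i,y_i)$ is consistent with the messages of pair $i$ in $\pi$.

Say that pair $i$ follows the *true rule* if it appends a message $\sigma$ to $\pi$ with probability $q_i^*(\pi\sigma)/q_i^*(\pi)$. The *null rule* uses $q_i$ instead. If the denominator is zero, a fixed message is written. The inputs of different pairs are independent given $\mathbf b$, so $Q_{\mathbf b}$ results when all pairs follow the true rule.

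Let $P_{\mathbf b}$ be the law that results when each pair $i$ follows the null rule in rounds $1,\dots,i$ and the true rule afterwards. The starter is unchanged. Let $\pi_i$ be the prefix of $\pi$ that ends when pair $i$ has spoken in round $i$. The probabilities of the messages of pair $i$ in $\pi_i$ telescope, and all other factors are common to the two laws. On the support of $P_{\mathbf b}$ we therefore have

$$\frac{Q_{\mathbf b}(\pi)}{P_{\mathbf b}(\pi)}=\prod_{i=1}^pR_i,\qquad R_i=\frac{q_i^*(\pi_i)}{q_i(\pi_i)}.$$

By (1), $\|P_{\mathbf b}-Q_{\mathbf b}\|\le\sum_i\mathbb E_{P_{\mathbf b}}(1-R_i)^+$.

Fix $i$. Under $P_{\mathbf b}$, the prefix $\pi_i$ is the transcript of a protocol as in Lemma 1. Pair $i$ plays Alice and Bob on an input from $\mu$, and the third party plays everybody else. Replacing $\mu$ by $\mu^{z_i}$ multiplies the probability of $\pi_i$ by $R_i$. So the $i$th summand equals $\|P-P^{z_i}\|$ for this protocol.

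The third party's rules depend only on $b_0,\dots,b_{i-2}$. Indeed, within $\pi_i$:

* pairs $j>i$ use only the null rule;
* pair $i-1$ also uses only the null rule, because it has not yet spoken in round $i$;
* the rules of a pair $j\le i-2$ depend only on $b_{j-1}$ and $b_j$;
* the starter depends only on $b_0$, and has spoken only if $i\ge2$.

The position $z_i$ is uniform and independent of $b_0,\dots,b_{i-2}$. Lemma 1, with $C\le2pS$ and $N=kr$, now gives

$$\mathbb E_{\mathbf b}\|P_{\mathbf b}-Q_{\mathbf b}\|\le4p\sqrt{2pS/(kr)}.$$

The law $P_{\mathbf b}$ does not depend on $b_p$, so under it the referee is right with probability $1/2$. The left side is therefore at least $1/6$, and the claim follows. $\square$

All our hard instances have the same shape. Suppose that $pk\le n/8$, and put $r=k\lfloor n/(2pk)\rfloor$, so that $n/(4p)\le r\le n/(2p)$. The *outer vertices* are $v_0$ and $v_{i,b}$, for $1\le i\le p$ and $b\in[r]$. The other vertices, at least $n/4$ in number, form a path whose edges have $w_e=\underline w_e=0$.

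Every other edge joins an outer vertex to the path. Each outer vertex will have at most $n/4$ edges, and we give them fixed, distinct ends on the path. The graph is then simple. For $\nu\ge0$ the path costs nothing, so

$$D(\nu)=\sum_{v\text{ outer}}\ \min_{e\ni v}\lambda_e(\nu). \tag{4}$$

**Lemma 3.** *Suppose that each edge record is determined by the input of one prescribed player, that $B$ depends only on $n,p,k$, and that $\nu^*,d_1,\dots,d_p$ determine whether $d_{p+1}<k/2$. Then a $p$-pass algorithm for these instances needs $\Omega(nk/p^4)$ bits.*

**Proof.** List the records in the order in which their players speak. Each player runs the algorithm on her records and writes its memory on the blackboard. One round simulates one pass, and the last message gives the referee the output. Apply Lemma 2 with $r\ge n/(4p)$. $\square$

## 3. Passes under non-decreasing cost functions

We describe the first construction through *offers*. An offer belongs to an outer vertex and has a threshold and a price. It allows that vertex to be joined to the path at that price whenever $\nu$ is at least the threshold. Define

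$$U_p=1,\qquad U_{j-1}=rk\sum_{i=j}^pU_ik^{i-j}\quad(j=p,\dots,1).$$

The vertex $v_0$ has one offer, with threshold $0$ and price $U_0(d_1+1)$. The vertex $v_{i,b}$ has one offer for each index $t\in[k^i]$ and each of the two players' vectors $\xi\in\{x_i,y_i\}$, with

$$\text{threshold }\ tk^{p-i},\qquad\text{price }\ U_i\big(k(k^i-t)+\bar b\,\xi(\bar t,b)\big). \tag{5}$$

Partition the offers of each vertex into nonempty groups in any way, and create one edge $e$ per group. Let $w_e=k^p$, and let $\underline w_e$ be the least threshold in the group. For $\underline w_e\le\nu<w_e$, let $\lambda_e(\nu)$ be the least price in the group among offers with threshold at most $\nu$. This defines an admissible $f_e$. By (4), $D$ does not depend on the partition. Finally, put

$$K=U_0+rk\sum_{i=1}^pU_ik^i,\qquad B=K+\frac k2-1,\qquad \nu^\circ=\sum_{j=1}^pd_jk^{p-j}.$$

Since $U_{j-1}\le(r+1)kU_j$, all these numbers have $O(p\log n)$ bits.

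**Lemma 4.** *If $d_{p+1}<k/2$, then $\nu^*=\nu^\circ$. Otherwise $\nu^*=\nu^\circ+1$.*

**Proof.** Since $\bar b\le k-1$, both offers of index $t+1$ at $v_{i,b}$ are cheaper, by at least $U_i$, than both offers of index $t$. For $0\le\nu<k^p$, the cheapest available offer therefore has index $\lfloor\nu/k^{p-i}\rfloor$.

At $\nu^\circ$ this index is $t_i=\sum_{j\le i}d_jk^{i-j}$, and $\bar t_i=d_i$. By (3) and (4),

$$D(\nu^\circ)=U_0(d_1+1)+\sum_{i=1}^pU_i\big(rk(k^i-t_i)+d_{i+1}\big).$$

The definition of the $U_j$ gives $rk\sum_{i=1}^pU_it_i=\sum_{j=1}^pU_{j-1}d_j$. Thus $d_1,\dots,d_p$ cancel, leaving

$$D(\nu^\circ)=K+d_{p+1}.$$

A unit step within $[k^p]$ lowers the price at each of the $r$ vertices $v_{p,b}$, so it lowers $D$ by at least $r\ge k$. Also $D(-1)=\infty$ and $D(k^p)=0$. Hence $D(\nu^\circ-1)>B\ge D(\nu^\circ+1)$. As $D$ is constant on $[j,j+1)$ for each integer $j$, the lemma follows. $\square$

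We count intersection points as follows. For edges $e\ne g$, let $Z_{eg}$ be a finite set with this property: on every open interval avoiding $Z_{eg}\cup\{\underline w_e,w_e,\underline w_g,w_g\}$, one of the relations $\lambda_e<\lambda_g$, $\lambda_e=\lambda_g$, $\lambda_e>\lambda_g$ holds throughout. Let $s$ be the sum of $|Z_{eg}|$ over unordered pairs.

**Theorem 1.** *Let $p\ge1$, let $k\ge2$ be even, and let $pk\le n/8$. Under non-decreasing costs, every $p$-pass algorithm needs $\Omega(nk/p^4)$ bits. This holds even with at most $n(k+1)$ edges, $s\le n^4k^p$, and step functions described by $O(p\log n)$ bits each.*

**Proof.** At $v_{i,b}$, group the offers that have the same player and the same residue $\bar t$. This gives $2k\le n/4$ edges per vertex, and at most $n+2prk\le n(k+1)$ edges in all. Within a group, the thresholds and the prices form arithmetic progressions, so $O(1)$ integers describe the edge. We may take $Z_{eg}=[k^p]$ for every pair. The starter holds the path and the edge at $v_0$. Lemmas 3 and 4 complete the proof. $\square$

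For the upper bound we assume subroutines as in [1]. They evaluate a cost, list a set $Z_{eg}$, and compute $\mathrm{solve}(T)$, the least $\nu$ with $\sum_{e\in T}\lambda_e(\nu)\le B$. We assume that they work within $O(n)$ words, and that intersection points and evaluated costs occupy $O(1)$ words. Linear costs with rational data satisfy these assumptions. The search of [1] cannot be used directly, because listing $Z_{eg}$ requires both edges to be in memory.

**Theorem 2.** *Under these assumptions, for every integer $k\ge2$, the problem can be solved with probability $1-O(1/n)$ in $O(1+\log(n+s)/\log k)$ passes, using $O(n(k+\log n))$ words.*

**Proof.** In the first pass, put each edge into a sample $E'$ independently with probability $1/n$. By Chebyshev's inequality, $|E'|\le n$ with probability $1-O(1/n)$. The *candidates* are all numbers $\underline w_e,w_e$ and all points of $Z_{eg}$ with $g\in E'$. There are at most $2m+2s$ of them, counted with multiplicity, and one pass can enumerate them.

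Maintain $\alpha<\nu^*\le\beta$, starting from $\alpha=-1$ and $\beta=\infty$. In one pass, draw $k$ independent uniform candidates from $(\alpha,\beta)$ by reservoir sampling. In the next pass, evaluate $D$ at all of them and shrink the interval.

Suppose that the interval held $M$ candidates. The $j$th nearest candidate on either side of $\nu^*$ survives with probability at most $(1-j/M)^k$. The expected number of survivors is thus at most $2M/(k+1)\le M/\sqrt k$. After $O(1+\log(n+s)/\log k)$ repetitions, no candidate remains in $(\alpha,\beta)$, except with probability $1/n$.

Call an edge $e$ *unstable* if some $Z_{eg}$ meets the final interval $(\alpha,\beta)$. No edge of $E'$ is unstable. Order the edges that have an intersection point below $\nu^*$ by their largest such point, in decreasing order. This order does not depend on the sample. Those whose point exceeds $\alpha$ form an initial segment that misses $E'$. Except with probability $1/n$, the first $\lceil n\ln n\rceil$ edges of a fixed list include a sampled edge. The same argument applies to points at or above $\nu^*$. Hence there are $O(n\log n)$ unstable edges.

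In a last pass, let $F(\nu)$ be the minimum spanning forest of the edges read so far under $\lambda(\nu)$, with ties broken by position. Maintain $F(\beta)$ and the union of $F(\nu)$ over $\alpha<\nu<\beta$. An edge excluded from $F(\nu)$ never returns to it, so the union can be updated from the stored edges and the new edge.

Stable edges keep their relative order throughout $(\alpha,\beta)$. The largest edge on a cycle of stable edges therefore lies in none of these forests. So the stable edges in the union form a forest, and the union has $O(n\log n)$ edges.

At the end, enumerate the finitely many trees $F(\nu)$ with $\alpha<\nu\le\beta$ from the stored edges. Every tree has $\mathrm{solve}(T)\ge\nu^*$, and $F(\nu^*)$ attains equality. Output the least value. $\square$

**Corollary 1.** *Fix $c\ge1$, and let $s=s(n)\ge n^5$ satisfy $\log s=n^{o(1)}$. Consider instances with at most $s$ intersection points, words of $O(\log^2s)$ bits, and the subroutines above. With $O(n\log^cs)$ words, $\Theta(\log s/\log\log s)$ passes are necessary and sufficient.*

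**Proof.** For sufficiency, take $k=\lceil\log s\rceil$ in Theorem 2. For necessity, take an even $k=\Theta(\log^{c+7}s)$ and $p=\lfloor\log(s/n^4)/\log k\rfloor$ in Theorem 1. Then $p=\Theta(\log s/\log\log s)$, and $pk\le n/8$ for large $n$. The theorem requires $\Omega(n\log^{c+3}s)$ bits, whereas only $O(n\log^{c+2}s)$ are available. $\square$

We next show that linear costs are hard even when every $\underline w_e$ is zero. Let $2^{p+2}n\le m\le\binom n2$, and let $k$ be the largest even integer with $k^p\le m/(4n)$. Then

$$k\ge\max\{2,\tfrac18(m/n)^{1/p}\},\qquad pk\le k^p\le n/8,\qquad n+2r\sum_{i=1}^pk^i\le m. \tag{6}$$

So there is room for $2k^i$ edges at every $v_{i,b}$.

Thresholds are no longer available. Instead, the groups of edges take turns along a concave chain, as in Eppstein's packing construction [18]. The corners must be placed so that the changing slope does not disturb the digits. Put

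$$L=1+r\sum_{i=1}^pk^i,\qquad\theta_i=(4kL)^{p+1-i}\quad(0\le i\le p).$$

If $t\in[k^i]$ has base-$k$ digits $a_1,\dots,a_i$, most significant first, let $h(i,t)=\sum_{j\le i}a_j\theta_{j-1}$. Then $h(i,t+1)\ge h(i,t)+\theta_{i-1}$.

**Lemma 5.** *There are positive integers $\tau_{i,t}$, for $1\le i\le p$ and $1\le t<k^i$, depending only on $n,p,k$, such that the function*

$$H(\nu)=(pr+1)\nu+r\sum_{i,t}(\nu-\tau_{i,t})^+$$

*satisfies $0\le H(\tau_{i,t})-\big(h(i,t)-\theta_{i-1}/2\big)<L$ for all $i,t$.*

**Proof.** Start with the function $(pr+1)\nu$. Process the pairs $(i,t)$ in non-decreasing order of their targets $h(i,t)-\theta_{i-1}/2$, which are positive. Let $\tau_{i,t}$ be the least integer at which the current function reaches the target, and add $r(\nu-\tau_{i,t})^+$ to the function.

All slopes lie in $[1,L]$, so the target is exceeded by less than $L$. The added term vanishes up to $\tau_{i,t}$. Hence the chosen integers never decrease, and later terms do not change the value at $\tau_{i,t}$. $\square$

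**Theorem 3.** *Let $p\ge1$ and $2^{p+2}n\le m\le\binom n2$. Under linear costs, every $p$-pass algorithm needs $\Omega(n(m/n)^{1/p}/p^4)$ bits. This holds even if all $\underline w_e$ are zero and all data are rationals of $O(p\log n)$ bits.*

**Proof.** Let $W=k^{p+1}\theta_0$ and $B=(pr+1)W$. We specify an edge by its line $c_e(w_e-\nu)$. The single edge at $v_0$ has the line $W-\nu+\theta_0d_1$. For each $t\in[k^i]$ and $\xi\in\{x_i,y_i\}$, the vertex $v_{i,b}$ has an edge with the line

$$W-\nu-\sum_{u=1}^t(\nu-\tau_{i,u})+\theta_i\,\bar b\,\xi(\bar t,b). \tag{7}$$

The data have $O(p\log n)$ bits. All these lines are positive on $[0,k\theta_0)$, so they equal $\lambda_e$ there. By (4), $D$ is strictly decreasing on this interval.

Put $h^\circ=\sum_{j=1}^{p+1}d_j\theta_{j-1}$, and define $\hat\nu$ by $H(\hat\nu)=h^\circ$. Then $0\le\hat\nu\le h^\circ<k\theta_0$. Let $t_i$ have the digits $d_1,\dots,d_i$, so that $0\le h^\circ-h(i,t_i)<k\theta_i$. Since $\theta_{i-1}/2=2kL\theta_i$, Lemma 5 gives

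$$
\begin{aligned}
h^\circ-H(\tau_{i,u})&\ge\theta_{i-1}/2-L\ge kL\theta_i&&(1\le u\le t_i),\\
H(\tau_{i,u})-h^\circ&\ge\theta_{i-1}/2-k\theta_i\ge kL\theta_i&&(t_i<u<k^i).
\end{aligned}
$$

The slopes of $H$ are at most $L$. Hence $\hat\nu-\tau_{i,u}\ge k\theta_i$ in the first case, and $\hat\nu-\tau_{i,u}\le-k\theta_i$ in the second. The last term of (7) lies in $[0,k\theta_i)$. At $\hat\nu$, the cheapest edge at $v_{i,b}$ therefore has index $t_i$.

By (3), the vertices $v_{i,b}$, $b\in[r]$, together contribute

$$r\Big(W-\hat\nu-\sum_u(\hat\nu-\tau_{i,u})^+\Big)+\theta_id_{i+1}.$$

Summing over $i$ and adding the edge at $v_0$ gives

$$D(\hat\nu)=(pr+1)W-H(\hat\nu)+h^\circ=B.$$

Thus $\nu^*=\hat\nu$, and $H(\nu^*)=h^\circ$ determines $d_{p+1}$. Apply Lemma 3 and (6). $\square$

**Remark 1.** The same bound holds for the minimum ratio spanning tree problem [19], which minimizes $\sum_Ta_e/\sum_Tc_e$. Put $a_e=c_e=0$ on the path and $a_e=c_ew_e$ elsewhere, and subtract $B$ from $a_e$ on the edge at $v_0$. Every spanning tree contains that edge, so all denominators are positive. Moreover $\min_T\sum_T(a_e-c_e\hat\nu)=D(\hat\nu)-B=0$. The minimum ratio is therefore $\hat\nu$.

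## 4. Passes under the sum-type Hamming cost function

An edge that carries a single offer has a Hamming cost function, so Lemma 4 applies here as well.

**Theorem 4.** *Let $p\ge1$ and $2^{p+2}n\le m\le\binom n2$. Under sum-type Hamming costs, every $p$-pass algorithm needs $\Omega(n(m/n)^{1/p}/p^4)$ bits. This holds even if the data are integers of $O(p\log n)$ bits, and everything except the costs $c_e$ is known in advance.*

**Proof.** Choose $k$ as in (6). Give each offer its own edge, with $\underline w_e$ equal to its threshold, $c_e$ equal to its price, and $w_e=k^p$. By (6), the outer degrees are at most $n/4$ and there are at most $m$ edges. Only the prices depend on the players' inputs. Apply Lemmas 3 and 4. $\square$

To match this bound, an algorithm cannot spend even one pass solely on choosing the values at which to evaluate $D$. We therefore let an evaluation begin in the middle of one pass and end at the same position of the next.

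Read each edge as two parallel offers: one with threshold $\underline w_e$ and price $c_e$, and one with threshold $w_e$ and price $0$. The *key* of an offer is its threshold, with ties broken by position in the stream. An offer $o$ is *feasible* if the offers with keys up to that of $o$ contain a spanning tree of total price at most $B$. Feasibility is monotone in the key, and $\nu^*$ is the threshold of the first feasible offer $o^*$.

Let $\kappa=(2m/n)^{1/p}$. In pass $j$, mark each offer independently with probability $\rho_j$, where

$$\rho_j=\frac{\kappa^j}{2m}\quad(j<p),\qquad\rho_p=1.$$

Maintain keys $\alpha<\mathrm{key}(o^*)\le\beta$, initially $-\infty$ and $+\infty$. An offer is *open* if its key lies strictly between them.

When a marked open offer $o$ is read in a pass $j<p$, start a *probe* for it. The probe maintains a minimum spanning forest of the offers with keys up to that of $o$, beginning with $o$ itself. Just before $o$ is read in pass $j+1$, the probe has seen the whole stream once. It then sets $\beta$ or $\alpha$ to the key of $o$, according to whether $o$ is feasible. Probes for offers that are no longer open are abandoned.

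In pass $p$, also store all open offers read so far, and a minimum spanning forest $F$ of the offers read so far with keys at most $\alpha$. When $\alpha$ increases, merge the stored offers with keys at most $\alpha$ into $F$. When $\beta$ decreases, discard those with keys at least $\beta$.

At the end, $F$ and the stored offers decide the feasibility of every open offer. The first feasible one is $o^*$. If there is none, $o^*$ is the offer with key $\beta$.

**Theorem 5.** *Let $m\ge n$ and $1\le p\le\log_2n$. Under sum-type Hamming costs, this algorithm finds $\nu^*$ in $p$ passes. With probability $1-O(1/n)$ it uses $O(n(m/n)^{1/p}\log n)$ words.*

**Proof.** Correctness was shown above. For $p=1$, at most $2m$ offers are stored, so assume $p\ge2$. By the Chernoff bound, the first pass starts $O(\kappa\log n)$ probes with probability $1-O(1/n)$.

Fix a pass $j\ge2$ and a position $t$. Once position $t$ has been processed in pass $j$, no offer among the first $t$ that was marked in pass $j-1$ is open. Such an offer was either not open when marked, or its probe has since finished or been abandoned.

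Split the first $t$ offers into two lists. The first contains those with keys below $\mathrm{key}(o^*)$, in decreasing order. The second contains the rest, in increasing order. These lists do not depend on the marks. In each list the open offers form an initial segment, which ends before the first offer marked in pass $j-1$.

Scan one list, looking only at offers marked in at least one of passes $j-1$ and $j$. Independently, each of these is marked in pass $j-1$ with probability at least

$$\frac{\rho_{j-1}}{\rho_{j-1}+\rho_j}\ge\frac{\rho_{j-1}}{2\rho_j}.$$

So, except with probability $n^{-5}$, the list contains at most $\lceil10(\rho_j/\rho_{j-1})\ln n\rceil$ open offers marked in pass $j$. There are $O(pm)$ lists over all $j$ and $t$, so these bounds hold simultaneously with probability $1-O(1/n)$.

For $j<p$, the ratio $\rho_j/\rho_{j-1}$ is $\kappa$. A running probe was either started in the current pass or was running at the end of the previous one. Hence $O(\kappa\log n)$ probes run at any time, each using $O(n)$ words. For $j=p$ the ratio is $n\kappa$, so $O(n\kappa\log n)$ open offers are stored. The total is $O(n\kappa\log n)$ words. $\square$

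Stopping the algorithm when it exceeds this bound turns it into a worst-case memory bound, with failure probability $O(1/n)$.

**Corollary 2.** *Fix $c\ge2$. For linear or sum-type Hamming costs with $O(\log^2n)$-bit data and $O(n\log^cn)$ words of memory, $\Theta(\log n/\log\log n)$ passes are necessary and sufficient in the worst case.*

**Proof.** For Hamming costs, use Theorem 5 with $p=\lceil\log n/\log\log n\rceil$. For linear costs $s\le m^2$, so use Theorem 2 with $k=\lceil\log n\rceil$.

Conversely, suppose that $p\le\log n/\log\log n$ passes suffice, and take $m=\binom n2$ in Theorem 3 or 4. The algorithm has $O(n\log^{c+2}n)$ bits, so $n^{1/p}=O(\log^{c+6}n)$. Hence $p=\Omega(\log n/\log\log n)$. $\square$

## 5. Conclusion

One pass with near-linear memory finds an MMST, or decides whether a given weight can be reached within the budget. Finding the best reachable weight takes almost as many passes as binary search. Under Hamming costs, the memory needed for $p$ passes is $n(m/n)^{1/p}$ up to polylogarithmic factors, for $m\ge2^{p+2}n$ and $O(p\log n)$-bit data.

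Two questions remain. Under linear costs, Theorems 2 and 3 determine the memory exponent on dense graphs only as $1+\Theta(1/p)$. Also, our hard instances have polynomially bounded data only when $p$ is fixed. We do not know whether data bounded by one fixed polynomial in $n$ can force an unbounded number of passes with near-linear memory.
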